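# A TERMWISE PROOF OF THE LOCAL ORACLE PROPERTY IN INFORMATION-INCORPORATED CLUSTERING ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave penalized fusion estimates and clusters a collection of curves in one optimization. For a version that incorporates outside information, Ma et al. (2024) showed that the oracle estimator, which knows the true clusters, is a strict local minimizer with probability tending to one, and they gave its convergence rate. Results of this type are usually proved by comparing a candidate with its cluster averages and then comparing the averages with the oracle estimator. We give a shorter argument. With squared loss and a design common to all curves, the variance identity splits the objective function into terms, each of which is locally minimized at the oracle estimator on its own. This yields both theorems of Ma et al. (2024) under their conditions on the splines, errors, cluster separation and tuning parameters, with the penalty understood to have positive slope at zero. Only textbook properties of B-splines are quoted.

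*Key words and phrases.* B-splines, clustering, oracle property, penalized fusion, variance identity.

## 1. Introduction.

Penalized fusion gives every curve its own coefficient vector and penalizes the pairwise differences, so that clusters appear as sets of equal estimates. Jadhav et al. (2021) applied it to disease prevalence trends. Ma et al. (2024) adopted a concave penalty and, following Jiang, He and Zhang (2016), mixed the observations with fitted values that reflect published information. Their main result, Theorem 3.2, concerns the least squares estimator computed with the true clusters known. Under regularity, separation and tuning conditions, it is a strict local minimizer of the penalized objective function with probability tending to one.

In this article we prove that theorem by minimizing the objective function one term at a time. To fix ideas, take one cluster of $n$ scalar observations. The variance identity gives

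$$
\frac12\sum_i(y_i-\beta_i)^2+\sum_{i<j}p(|\beta_i-\beta_j|,\lambda)
=\frac n2(\bar y-\bar\beta)^2+\sum_{i<j}\Big[\frac{\{(y_i-y_j)-(\beta_i-\beta_j)\}^2}{2n}+p(|\beta_i-\beta_j|,\lambda)\Big].
$$

The first term on the right is minimized at $\bar\beta=\bar y$. Each bracket is a thresholding problem, with a strict local minimum at $\beta_i-\beta_j=0$ whenever $|y_i-y_j|/n$ is below the slope of the penalty at zero. The point $\beta_1=\cdots=\beta_n=\bar y$ meets all these requirements at once, so it is a strict local minimizer of the sum. With several well-separated clusters, the additional penalty terms are locally constant.

Among earlier proofs, the closest are those of Ke, Fan and Wu (2015), Ma and Huang (2017) and Ma, Huang and Zhang (2016). Their scheme remains in use (Yoshida, Momoki and Kawano (2026)). It replaces a candidate $\beta$ by its cluster averages $\beta^*$ and proves two inequalities, one between $\beta^*$ and the oracle estimator and one between $\beta$ and $\beta^*$. The second takes a Taylor expansion at an intermediate point, a rearrangement of the gradient term into pairwise differences, and a bound on the gradient throughout a neighborhood. For coordinatewise penalties, a single expansion at the oracle estimator is enough (Fan, Xue and Zou (2014), Shin and Park (2026)). For convex clustering, recovery is proved by solving a reduced problem and constructing subgradients from the pairwise differences of the data (Panahi et al. (2017), Jiang, Vavasis and Zhai (2020), Sun, Toh and Yuan (2021)).

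The variance identity is classical. The pairwise rearrangement of the gradient appears as (A.25) of Ma, Huang and Zhang (2016), and the threshold "diameter divided by cluster size" is known from convex clustering. *Our step is to rewrite the loss itself in pairwise form, so that each penalty term within a cluster has its own share of the loss.* We have not seen this used to prove the oracle property. The supplement containing the original proofs of Ma et al. (2024) was not available to us, so our comparison is with the arguments just described.

Overall, this step simplifies the proof in three ways. First, local minimality follows from one identity and one inequality, with no comparison point, intermediate point or subgradient. Second, the spline approximation error and the cluster-level estimation error never enter the within-cluster condition, so no uniform gradient bound is needed. Third, the only probabilistic tools are a second moment and a union bound.

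## 2. Model.

### 2.1. *Curves and clusters.*

We observe

$$
y_i(t_j)=f_i^0(t_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,T,
$$

at deterministic points $t_j\in[0,1]$. In vector form, $Y_i=\boldsymbol f_i^0+\varepsilon_i\in\mathbb R^T$. The clusters $\mathcal G_1,\dots,\mathcal G_K$ are the classes of indices with the same function $f_i^0$. Let $n_k=|\mathcal G_k|$ and $\mathcal G_{\min}=\min_kn_k$. Write $i\sim j$ when $i$ and $j$ are in the same cluster, and let $\|\cdot\|$ be the Euclidean norm.

Limits are taken as $n\to\infty$. The design, knots, clusters and tuning parameters may depend on $n$. The letters $c$ and $C$ denote positive constants that do not.

### 2.2. *Spline basis.*

Let $x_1,\dots,x_{m+r}$ be the usual B-splines of fixed order $r$ on the knots $0=\kappa_0<\cdots<\kappa_{m+1}=1$, where $m\ge1$. Let $X$ be the matrix with entries $X_{jl}=x_l(t_j)$. We use two textbook facts (de Boor (1976); DeVore and Lorentz (1993), Chapter 5).

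**(B1)** The $x_l$ are nonnegative and sum to one. Each is a polynomial of degree less than $r$ on every knot interval and is supported on at most $r$ such intervals.

**(B2)** Let $h_l$ be the length of the support of $x_l$. There is a constant $D_r$, depending only on $r$, such that for every vector $v$,

$$
D_r^{-1}\sum_lh_lv_l^2\le\int_0^1\Big(\sum_lv_lx_l(t)\Big)^2dt\le D_r\sum_lh_lv_l^2 .
$$

## 3. Methods.

### 3.1. *Penalized fusion.*

Ma et al. (2024) first compute estimates $\hat\beta_i^p\in\mathbb R^{m+r}$ from a ridge-type fit weighted by literature counts. Their form plays no role here: they may be any random vectors and may depend on the data. For $\lambda>0$ and $0\le\tau\le1$, the objective function is

$$
Q_{\lambda,\tau}(\beta)=\frac{1-\tau}{2T}\sum_i\|Y_i-X\beta_i\|^2+\frac{\tau}{2T}\sum_i\|X\hat\beta_i^p-X\beta_i\|^2+\sum_{i<j}p(\|\beta_i-\beta_j\|,\lambda).
$$

Put $\tilde Y_i=(1-\tau)Y_i+\tau X\hat\beta_i^p$. Up to a term free of $\beta$, the first two sums equal $(2T)^{-1}\sum_i\|\tilde Y_i-X\beta_i\|^2$. The oracle estimator $\hat\beta^{or}$ minimizes this loss subject to $\beta_i=\beta_j$ for all $i\sim j$. We write $\rho(t)=p(t,\lambda)/\lambda$.

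### 3.2. *A termwise decomposition.*

For vectors $z_i$, $i\in\mathcal G_k$, with mean $\bar z$, the variance identity states that

$$
\sum_{i\in\mathcal G_k}\|z_i\|^2=n_k\|\bar z\|^2+\frac1{n_k}\sum_{i<j;\ i,j\in\mathcal G_k}\|z_i-z_j\|^2 .
$$

Apply it to $z_i=\tilde Y_i-X\beta_i$, and let $\bar Y_k$ and $\bar\beta_k$ be the means of $\tilde Y_i$ and $\beta_i$ over $\mathcal G_k$. Then

$$
Q_{\lambda,\tau}(\beta)=\text{const}+\sum_k\frac{n_k}{2T}\|\bar Y_k-X\bar\beta_k\|^2+\sum_{i<j,\ i\sim j}h_{ij}(\beta_i-\beta_j)+\sum_{i<j,\ i\not\sim j}p(\|\beta_i-\beta_j\|,\lambda),\tag{1}
$$

where, for $i,j\in\mathcal G_k$,

$$
h_{ij}(u)=\frac{\|\tilde Y_i-\tilde Y_j-Xu\|^2}{2Tn_k}+p(\|u\|,\lambda).
$$

Under the oracle constraint, the pairwise part of the loss is constant. Hence, when $X$ has full column rank,

$$
\hat\beta_i^{or}=(X^\top X)^{-1}X^\top\bar Y_k,\qquad i\in\mathcal G_k.\tag{2}
$$

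### 3.3. *Statistical properties.*

We work under the following conditions.

**(C1)** Each $f_i^0$ lies in $C^q[0,1]$, with $q\le r$. Its spline coefficients $\beta_i^0$, common to its cluster, satisfy $\sup_{i,t}|f_i^0(t)-\sum_l\beta^0_{il}x_l(t)|=O(m^{-q})$.

**(C2)** The ratio of the longest knot interval to the shortest is at most a constant $M$.

**(C3)** The empirical distribution function $G_T$ of $t_1,\dots,t_T$ satisfies $\sup_t|G_T(t)-G(t)|=o(m^{-1})$, where $G$ has a positive continuous density on $[0,1]$.

**(C4)** The vectors $\varepsilon_i$ are independent with mean zero. For a constant $C_0$ and all $i$, $E\exp(T^{-1/2}\|\varepsilon_i\|)\le C_0$ and $\sum_{j,j'}|E(\varepsilon_{ij}\varepsilon_{ij'})|\le C_0T$.

**(C5)** The function $\rho$ is nondecreasing and concave on $[0,\infty)$, continuously differentiable on $(0,\infty)$, and constant on $[a\lambda,\infty)$ for a fixed $a$. The slope $\rho'(0+)$ is positive and does not depend on $\lambda$.

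These are the conditions of Ma et al. (2024), with three points made explicit.

- The approximation bound in (C1) is part of their setting, where it defines $\beta_i^0$. It follows from Corollary 6.21 of Schumaker (2007) when the $q$th derivatives are uniformly bounded.
- Their mesh ratio is printed with $\kappa_{l+1}-\kappa_1$ in the denominator, which we read as $\kappa_{l+1}-\kappa_l$.
- Positivity of $\rho'(0+)$ is not printed in their (C5). It is part of the condition of Fan and Lv (2011) that they cite, and it holds for MCP and SCAD. Section 4 shows why it is needed.

They also assume that neighboring knot spacings differ by $o(m^{-1})$, that $m=o(T)$, that the error variances are bounded, and that $\lambda=o(1)$. We do not invoke these assumptions.

Let $\psi_n$ be a sequence with $\max_k\|n_k^{-1}\sum_{i\in\mathcal G_k}(\hat\beta_i^p-\beta_i^0)\|=O_p(\psi_n)$, and put

$$
\phi_n=m^{1-q}+m\sqrt{K/(\mathcal G_{\min}T)},\qquad b_n=\min_{i\not\sim j}T^{-1/2}\|\boldsymbol f_i^0-\boldsymbol f_j^0\|,
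$$

with $b_n=\infty$ if $K=1$. The next two statements are Theorems 3.1 and 3.2 of Ma et al. (2024).

**THEOREM 3.1.** *Under* (C1)–(C4),

$$
\max_i\|\hat\beta_i^{or}-\beta_i^0\|=O_p\big((1-\tau)\phi_n+\tau\psi_n\big).
$$

**THEOREM 3.2.** *Assume* (C1)–(C5) *and*

(a) $\max(m^{-q},m^{-1/2}\lambda)=o(b_n)$,

(b) $(1-\tau)\phi_n+\tau\psi_n=o(\lambda)$,

(c) $\mathcal G_{\min}^{-1}\big[(1-\tau)m^{-1/2}\log n+\tau m^{-1}\max_i\|\hat\beta_i^p-\beta_i^0\|\big]=o_p(\lambda)$.

*Then, with probability tending to one, $Q_{\lambda,\tau}$ has a strict local minimizer $\hat\beta$ equal to $\hat\beta^{or}$. The fitted curves $\hat{\boldsymbol f}_i=X\hat\beta_i$ satisfy*

$$
\max_i\frac{\|\hat{\boldsymbol f}_i-\boldsymbol f_i^0\|}{\sqrt T}=O_p\Big((1-\tau)m^{1/2}\big(m^{-q}+\sqrt{K/(\mathcal G_{\min}T)}\big)+\tau(\psi_n+m^{-q})\Big).\tag{3}
$$

The proofs give slightly more. Define

$$
\xi_n=(1-\tau)\Big(m^{1/2-q}+m\sqrt{K/(\mathcal G_{\min}T)}\Big)+\tau\psi_n\ \le\ (1-\tau)\phi_n+\tau\psi_n .
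$$

The rate in Theorem 3.1 can be replaced by $\xi_n$, and the rate in (3) by $m^{-1/2}\xi_n+m^{-q}$. Condition (b) can be weakened to $\xi_n=o(m^{1/2}b_n)$, so the estimation error need only be small relative to the separation of the clusters. Complete proofs are in Supplementary Material S1 below.

## 4. Discussion.

Minimizing term by term might seem wasteful, since the differences $\beta_i-\beta_j$ cannot vary independently. It costs at most a factor of two. The proof requires, for $i,j\in\mathcal G_k$, that

$$
\gamma_{ij}:=\frac{\|X^\top(\tilde Y_i-\tilde Y_j)\|}{Tn_k}
$$

be less than $\lambda\rho'(0+)$. Conversely, suppose that $\rho$ is continuous at zero, that the oracle estimates of different clusters are more than $a\lambda$ apart, and that $\hat\beta^{or}$ is a local minimizer. Taking directional derivatives in $\beta_i$ alone and using (2) gives

$$
\|X^\top(\tilde Y_i-\bar Y_k)\|/T\le(n_k-1)\lambda\rho'(0+),
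$$

and therefore $\gamma_{ij}\le2\lambda\rho'(0+)$. Dunlap and Mourrat (2024) note the same factor for convex clustering. In particular, if $\rho'(0+)$ were zero, local minimality would force $X^\top\tilde Y_i$ to be constant within clusters, which noisy data generally do not satisfy.

Decomposition (1) relies on squared loss and on a design shared by all curves. For subject-specific designs or other losses, the earlier arguments remain the more general tool. Like the original theorem, Theorem 3.2 concerns a local minimizer. It does not assert that this minimizer is global or that an algorithm finds it.

## SUPPLEMENTARY MATERIAL

### S1. Proofs.

We begin with the deterministic core of Theorem 3.2.

**PROPOSITION S1.** *Let $X$ have full column rank, and assume* (C5). *Then $\hat\beta^{or}$ is a strict local minimizer of $Q_{\lambda,\tau}$ provided that*

(i) $\|\hat\beta_i^{or}-\hat\beta_j^{or}\|>a\lambda$ *whenever* $i\not\sim j$, *and*

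(ii) $\gamma_{ij}=\|X^\top(\tilde Y_i-\tilde Y_j)\|/(Tn_k)<\lambda\rho'(0+)$ *for all $k$ and all* $i,j\in\mathcal G_k$.

**PROOF.** Consider the three sums in (1). By (2), the $k$th term of the first is uniquely minimized when $\bar\beta_k$ takes its oracle value. By (i), every term of the third is constant near $\hat\beta^{or}$. For the second, expand the square in $h_{ij}$, drop $\|Xu\|^2\ge0$, and use the concavity bound $\rho(t)-\rho(0)\ge t\rho'(t)$. This gives

$$
h_{ij}(u)-h_{ij}(0)\ge\{\lambda\rho'(\|u\|)-\gamma_{ij}\}\|u\|,
$$

which by (ii) is positive for all small $u\ne0$.

Thus no term of (1) decreases near $\hat\beta^{or}$. Any other nearby $\beta$ differs from $\hat\beta^{or}$ in a cluster mean or in a within-cluster difference, and the corresponding term strictly increases. ∎

The next bound on the design is due to Zhou, Shen and Wolfe (1998). We include a proof for completeness.

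**LEMMA S2.** *Under* (C2) *and* (C3), *for large $n$ all eigenvalues of $X^\top X/T$ lie in $[c/m,C/m]$. In particular, in operator norm,*

$$
\|X\|\le C\sqrt{T/m},\qquad\|(X^\top X)^{-1}\|\le Cm/T.\tag{4}
$$

**PROOF.** Let $\|v\|=1$ and $s=\sum_lv_lx_l$, so that $\|Xv\|^2/T=\int s^2\,dG_T$. By (C2), every $h_l$ is of exact order $1/m$. The density of $G$ is bounded above and away from zero, so (B2) gives $c/m\le\int s^2\,dG\le C/m$. It remains to show that $\int s^2\,d\nu=o(m^{-1})$ uniformly in $v$, where $\nu$ is the signed measure $dG_T-dG$.

Let $\Delta=\sup_t|G_T(t)-G(t)|$. Then $|\nu(J)|\le2\Delta$ for every interval $J\subset[0,1]$. Partition $[0,1]$ into the knot intervals $I$, and let $w_I$ be the sum of $v_l^2$ over the B-splines that do not vanish identically on $I$. By (B1), $s^2\le w_I$ on $I$ and $\sum_Iw_I\le r$. Since $s$ is a polynomial of degree less than $r$ on $I$, each set $\{t\in I:s(t)^2>y\}$ is a union of at most $2r$ disjoint intervals. Therefore

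$$
\Big|\int s^2\,d\nu\Big|\le\sum_I\int_0^{w_I}\big|\nu\{t\in I:s(t)^2>y\}\big|\,dy\le4r^2\Delta=o(m^{-1}).\qquad∎
$$

**PROOF OF THEOREM 3.1.** For $i\in\mathcal G_k$, let $d_k=\boldsymbol f_i^0-X\beta_i^0$, and let $\bar\varepsilon_k$ be the mean error vector of the cluster. By (2),

$$
\hat\beta_i^{or}-\beta_i^0=(1-\tau)(X^\top X)^{-1}X^\top(d_k+\bar\varepsilon_k)+\frac{\tau}{n_k}\sum_{j\in\mathcal G_k}(\hat\beta_j^p-\beta_j^0).
$$

The last term is $O_p(\tau\psi_n)$ uniformly in $k$. By (C1) and (4), $\max_k\|X^\top d_k\|=O(Tm^{-1/2-q})$.

By (B1), the entries of $XX^\top$ lie in $[0,1]$. Hence (C4) gives $E\|X^\top\varepsilon_i\|^2\le C_0T$ and, by independence,

$$
E\max_k\|X^\top\bar\varepsilon_k\|^2\le\sum_k\frac{C_0T}{n_k}\le\frac{C_0TK}{\mathcal G_{\min}}.
$$

Markov's inequality and $\|(X^\top X)^{-1}\|\le Cm/T$ now yield $\max_i\|\hat\beta_i^{or}-\beta_i^0\|=O_p(\xi_n)$. ∎

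**PROOF OF THEOREM 3.2.** By the bound just proved, (4) and (C1),

$$
e_n:=\max_iT^{-1/2}\|X\hat\beta_i^{or}-\boldsymbol f_i^0\|=O_p(m^{-1/2}\xi_n+m^{-q}).
$$

Since $m\ge1$, this rate is at most twice the rate in (3). It therefore suffices to verify that (i) and (ii) of Proposition S1 hold with probability tending to one.

*Condition* (i). By (a) and (b), $\xi_n=o(m^{1/2}b_n)$, and so $e_n=o_p(b_n)$. For all $i\not\sim j$, (4) and the triangle inequality give

$$
\|\hat\beta_i^{or}-\hat\beta_j^{or}\|\ge c\sqrt{m/T}\,\|X\hat\beta_i^{or}-X\hat\beta_j^{or}\|\ge c\,m^{1/2}(b_n-2e_n).
$$

By (a), the right side exceeds $a\lambda$ with probability tending to one.

*Condition* (ii). For $i\sim j$ the true curves cancel, leaving

$$
\tilde Y_i-\tilde Y_j=(1-\tau)(\varepsilon_i-\varepsilon_j)+\tau X\{(\hat\beta_i^p-\beta_i^0)-(\hat\beta_j^p-\beta_j^0)\}.
$$

By (C4), Markov's inequality and a union bound, $\max_iT^{-1/2}\|\varepsilon_i\|\le2\log n$ with probability at least $1-C_0/n$. On that event, (4) gives

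$$
\max_{i\sim j}\gamma_{ij}\le\frac{C}{\mathcal G_{\min}}\Big[(1-\tau)m^{-1/2}\log n+\tau m^{-1}\max_i\|\hat\beta_i^p-\beta_i^0\|\Big].
$$

The right side is $o_p(\lambda)$ by (c), while $\rho'(0+)$ is positive and fixed. ∎
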